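# The Cube-Root Law of Queue Length Regret for Contextual Queueing Bandits with Parallel Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual queueing bandits in which all $K$ servers work at the same time. Each job has its own feature vector, and service rates follow a logistic model with unknown server parameters. Queue length regret at time $T$ is measured against the best policy that knows the model and $T$. We determine its optimal order in heavy traffic. Let $\epsilon\ge0$ be the distance of the load from capacity, and let $H=\min\{T,\epsilon^{-2}\}$. The optimal queue length has order $\sqrt H$. For contexts with a density on a convex body and generic parameters, our algorithm CQB-Pool has regret $\widetilde O(H^{1/3})$ at every time, including at critical load. It is given neither the parameters, the context distribution, the load nor the horizon. We also exhibit a two-server instance on which every anytime policy has regret $\Omega(H^{1/3})$, even if it knows the model. Thus CQB-Pool attains the optimal queue length with the exact leading constant, and learning does not change the optimal regret exponent. The key observation is that a continuum of contexts forces the servers to pool into one resource, at a quadratic cost for moving load between them.

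## 1 Introduction

A service platform such as a cluster of language models runs many unequal servers at once. How quickly a server finishes a job depends on the job's features, and this dependence has to be learned from service outcomes. When the platform is busy, sending each job to its fastest server does not work, because that server's time may be worth more to other jobs.

Bae, Kang and Lee (2026) introduced *contextual queueing bandits* to study learning and scheduling with job-specific features. By coupling policy-switching queues, they proved a queue length regret bound of $\widetilde O(T^{-1/4})$. Bae and Lee (2026a,b) obtained the optimal rate $\widetilde O(T^{-1/2})$, first for a known horizon and then at all large times.

In these works only one job–server pair is used per round, so the servers never share the load. Bae, Kang and Lee (2026) suggest a parallel version based on matchings. They explain why their coupling does not carry over to several queues, and they leave that setting open. The benchmark is also an obstacle. Maximizing the total departure rate is the $c\mu$ rule, which can be unstable on parallel servers (Harrison, 1998; Krishnasamy et al., 2018). The true optimum solves a control problem whose state is a list of feature vectors.

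We solve the parallel problem in heavy traffic, against the true optimum. Our contributions are as follows.

- **Contexts force pooling.** With finitely many job types, heavy-traffic theory usually assumes *complete resource pooling*. We prove that it holds automatically when contexts have a density on a convex body, and we quantify its cost (Lemmas 4.1 and 4.2).

- **Upper bound.** CQB-Pool has regret $\widetilde O(\min\{T^{1/3},\epsilon^{-2/3}\})$ for every $T$ (Theorem 5.4). For $\epsilon>0$, even the logarithmic factors stay bounded as $T\to\infty$. The algorithm keeps one queue per server, never preempts or moves a job, and has no exploration rounds. The benchmark may preempt and move jobs freely.

- **Asymptotic optimality.** The queue length of CQB-Pool is within a factor $1+\widetilde O(H^{-1/6})$ of the optimum, whose heavy-traffic constant we identify (Corollary 5.5).

- **Matching lower bound.** On one fixed instance, no anytime policy improves the exponent, even with known parameters (Theorem 6.3). On the same instance, the optimal long-run average queue length exceeds its leading $1/\epsilon$ term by $\widetilde\Theta(\epsilon^{-2/3})$ (Corollary 6.4).

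## 2 Related Work

**Queueing Bandits.** Queue length regret originates with Krishnasamy et al. (2016). For parallel servers with finitely many job types, learning algorithms are known to achieve stability and order bounds on the queue length (Yang et al., 2023; Freund et al., 2023; Kim and Oh, 2024). In the contextual model with one active server, Bae and Lee (2026b) introduced a workload analysis under capacity slack. Their regret bound has a factor $\epsilon^{-9/2}$ and does not cover critical load. Choi, Bae and Lee (2026) use the same finite-horizon benchmark as we do, for one nonpreemptive server. They show that anytime regret against it need not vanish. Our lower bound has a different cause and gives the exact polynomial order.

**Parallel Servers in Heavy Traffic.** Workload defined by dual prices, and the idea of storing it in the cheapest jobs, are due to Harrison (1998) and Harrison and López (1999). Asymptotically optimal policies under complete resource pooling were given by Bell and Williams (2001), Ata and Kumar (2005) and Stolyar (2005). Meyn (2009) obtained a logarithmic optimality gap. Xie et al. (2026) treat generalized switches with known job sizes. These works have finitely many classes and known service rates. We are not aware of an earlier result that gives the optimal regret, or the second-order term, for a continuum of job types.

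**Price-Based Control and Drift Methods.** Adding a learned Lagrange multiplier to the backlog follows Huang and Neely (2011) and Huang et al. (2014). The inverse-square tradeoff between buffer size and efficiency goes back to Berry and Gallager (2002). We use the drift methods of Hajek (1982) and Eryilmaz and Srikant (2012). Counting jobs by integrating truncated workloads follows Scully et al. (2020) and Banerjee et al. (2022). Lemma 4.1(b) is analogous to strong concavity in semi-discrete optimal transport (Kitagawa et al., 2019). Learning from context diversity is in the spirit of Bastani et al. (2021).

## 3 Problem Setting

There are $K\ge2$ servers, and the system starts empty. Let $Q(t)$ be the number of jobs present at the start of round $t$, and let $\mathcal F_t$ be the history at that moment. In round $t$ the agent chooses a partial matching between jobs and servers. A job with feature $x\in\mathcal X\subset\mathbb R^d$ that is matched to server $k$ departs with probability $\mu(x^\top\theta_k^*)$, independently of everything else, where $\mu(u)=(1+e^{-u})^{-1}$. We call this an *attempt*.

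After service, $A(t)\in\{0,\dots,K\}$ jobs arrive. The $A(t)$ are i.i.d. with mean $\lambda$, and features are drawn independently from a distribution $\mathcal D$.

Queue length regret is
$$R_T=\mathbb E[Q(T)]-Q^*(T),\qquad Q^*(T)=\inf_\pi \mathbb E[Q^\pi(T)].$$
The infimum is over all nonanticipating policies, which may depend on the whole model and on $T$.

Let $p_k(x)=1/\mu(x^\top\theta_k^*)$ be the mean service time. For prices $y\in\mathbb R_+^K$, and with $\Delta$ the probability simplex, define
$$F(y)=\lambda\,\mathbb E\big[\min_k y_kp_k(x)\big],\qquad \rho=\max_{y\in\Delta}F(y),\qquad \epsilon=1-\rho .$$
By duality, $\rho$ is the smallest maximum server load that a static routing rule can achieve. So $\epsilon$ is the capacity slack. We put $H=\min\{T,\epsilon^{-2}\}$.

**Assumption 3.1.** Features satisfy $\|x\|\le1$, and $\|\theta_k^*\|\le S$ for a known $S$.

**Assumption 3.2.** $\mathcal X$ is a convex body, on which $\mathcal D$ has a density bounded between two positive constants.

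**Assumption 3.3.** The vectors $\theta_1^*,\dots,\theta_K^*$ are pairwise linearly independent.

**Assumption 3.4.** We have $0\le\epsilon\le\epsilon_0$, for a sufficiently small constant $\epsilon_0\in(0,1/2]$.

Assumption 3.2 says that jobs vary continuously. Assumption 3.3 holds for almost all parameters when $d\ge2$. Assumption 3.4 is the heavy-traffic regime, and it allows zero slack.

The constants $\epsilon_0,c,C>0$ depend only on $(K,d,S,\mathcal D,\theta^*)$. They do not depend on $T$ or on the law of $A(t)$, and $c,C$ may change between lines. We write $\asymp$ for equality up to such constants. The notation $\widetilde O$ also hides a fixed power of $\log(2H)$.

## 4 Challenges and New Techniques

**Pooling through Near-Tie Jobs.** Let $y^*$ maximize $F$ on $\Delta$. It does not depend on $\lambda$. The *work* of a job is $w(x)=\min_k y_k^*p_k(x)$, and the minimizer $k^*(x)$ is its *home server*. Let $\operatorname{gap}(x)$ be the difference between the two smallest values of $y_k^*p_k(x)$.

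Together, the servers can remove at most one unit of work per round in expectation. Capacity is lost when a server idles or serves a job away from home. To avoid idling, load must be moved between servers, and this is cheap only for jobs with a small gap. The first lemma says that such jobs always connect all the servers. Write $y_\perp$ for the component of $y$ orthogonal to $y^*$.

**Lemma 4.1.**

(a) For every $k$, we have $y_k^*\ge c$ and $\lambda\mathbb E[p_k(x)\mathbf 1\{k^*(x)=k\}]=\rho$. Also, $\mathbb P(\operatorname{gap}(x)\le a)\le Ca$ for all $a\ge0$.

(b) For all nonzero $y\in\mathbb R_+^K$, we have $F(y)\le\rho\|y\|_1-c\|y_\perp\|^2/\|y\|$. In particular, $y^*$ is unique.

The next lemma says that tilting the prices by $\phi$ gives a restoring force of order $\phi$ and loses capacity of order at most $\phi^2$.

**Lemma 4.2.** Let $q\in(0,\infty)^K$ and $\phi=\|q_\perp\|/\|q\|$. Suppose $|\tilde p_k-p_k|\le\delta$ on $\mathcal X$ for all $k$. Let $\kappa(x)$ be a possibly randomized minimizer of $q_k\tilde p_k(x)$, and put $g_k=\lambda\mathbb E[p_k\mathbf 1\{\kappa=k\}]-\rho$. Then
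$$\mathbb P(\kappa\ne k^*)\le C(\phi+\delta),\qquad 0\le\langle y^*,g\rangle=\lambda\mathbb E[y^*_\kappa p_\kappa-w]\le C(\phi+\delta)^2,$$
$$\langle q_\perp,g\rangle\le\langle q,g\rangle\le\|q\|\,(C\delta^2-c\phi^2).$$

**Comparing Policies via a Pooled Queue.** The learner and the optimal policy hold different jobs, and we cannot describe the optimal policy. We therefore compare both with a quantity that depends only on the arrivals.

Give each job $i$ independent geometric variables $G_{ik}$ with means $p_k(x_i)$. The job leaves once, for some $k$, it has received $G_{ik}$ attempts on server $k$. Its realized work is $v_i=y^*_{k}G_{ik}$ with $k=k^*(x_i)$, which has conditional mean $w(x_i)$. For $s\in(0,\infty]$ and $0\le r<T$, define
$$X_s(r)=\sum_{i\text{ arriving in }[T-r,\,T-1]}v_i\mathbf 1\{w(x_i)\le s\}-r,$$
$$\Pi_s=\mathbb E\max_{0\le r<T}X_s(r),\qquad \bar Q(T)=\int_0^\infty\frac{\Pi_s}{s^2}\,ds .$$
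One can read $\Pi_s$ as the backlog of jobs of work at most $s$ at a single pooled server that serves small jobs first. The identity $1=\int_w^\infty ws^{-2}ds$ converts these backlogs into a job count.

**Lemma 4.3.** We have $Q^*(T)\ge\bar Q(T)-\widetilde O(H^{1/3})$.

The proofs are in Appendix A.

## 5 Cube-Root Regret for Parallel Servers

**Idea and Outline.** We keep about $z$ *active* jobs at each server and *defer* the rest of the backlog, choosing the jobs with the most work. Holding the active backlogs within $z$ of balance requires price tilts of order $1/z$. By Lemma 4.2, this loses $1/z^2$ of capacity per round. The losses accumulate over a busy period, whose length is about $H$. The regret is therefore about $z+H/z^2$, which is smallest at $z=H^{1/3}$.

**Algorithm.** Let $b(t)=t^{-1/2}(4+\log t)^2$.

> **Algorithm 1: CQB-Pool**
>
> *At the start of each epoch $[n,2n)$, for $n=1,2,4,\dots$:*
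>
> 1. Let $\hat\theta_k$ maximize, over $\|\theta\|\le S$, the likelihood of the attempts of server $k$ before round $n/2$. Put $\hat p_k(x)=1/\mu(x^\top\hat\theta_k)$.
> 2. Let $\mathcal S$ be the features that arrived in rounds $[n/2,n)$. Let $\hat y$ maximize $\hat F(y)=\frac2n\sum_{x\in\mathcal S}\min_ky_k\hat p_k(x)$ on $\Delta$. Put $\hat\epsilon=1-\hat F(\hat y)$ and $\hat w=\min_k\hat y_k\hat p_k$.
> 3. Put $z=2+(\max\{\hat\epsilon,0\}+b(n))^{-2/3}$. Let $\hat h$ be the $\lceil|\mathcal S|/z\rceil$-th largest value of $\hat w$ on $\mathcal S$. If $\mathcal S$ is empty, take $\hat y$ uniform and $\hat h=\infty$.
>
> *In each round of the epoch:*
>
> 4. Let $\hat Z_k$ be the sum of $\hat p_k$ over the active jobs of queue $k$.
> 5. Each server serves the job of its queue that became active first. It idles if it has no active job.
> 6. If the round began with fewer than $z\log^3z$ active jobs, then with probability $(\log z)/z$ activate the deferred job with the smallest label, if there is one.
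> 7. Give each arriving job $x$ the permanent label $\hat w(x)$. Send it to a queue $\kappa\in\arg\min_k(z^2\hat y_k+\hat Z_k)\hat p_k(x)$, breaking ties uniformly. Defer it if $\hat w(x)>\hat h$ and $\hat Z_\kappa>0$. Otherwise it is active.

Each epoch requires $K$ logistic regressions and one linear program.

**Regret Analysis.** Call the epoch $[n,2n)$ *good* if
$$\max_k\|\hat\theta_k-\theta_k^*\|,\quad\|\hat y-y^*\|,\quad|\hat\epsilon-\epsilon|,\quad|\mathcal D(\hat w>\hat h)-1/z|$$
are all at most $C_0n^{-1/2}\log n$, for a large constant $C_0$. An idle server has a low price and attracts jobs even when the estimates are wrong. This is why no exploration is needed.

**Lemma 5.1.** The epoch $[n,2n)$ is good with probability at least $1-Ce^{-c\log^2n}$.

Let $\zeta_t=2+(\epsilon+b(t))^{-2/3}$ and $L_t=\log\zeta_t$. Let $Z_k(t)$ be the sum of the true $p_k$ over the active jobs of queue $k$, and let $B(t)$ be the number of deferred jobs. For a large constant $C_1$ and small constants $c_1,\gamma$, define
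$$\Phi_1=\frac{\|Z\|}{\zeta_t}-C_1L_t^3,\qquad\Phi_2=\frac{\|Z_\perp\|}{\zeta_t},\qquad\Phi_3=\min\Big\{\frac B{\zeta_t},\;c_1L_t^3-\frac{\langle y^*,Z\rangle}{\zeta_t}\Big\},$$
and $V(t)=\sum_{j=1}^3e^{\gamma\Phi_j}$. The three terms detect too many active jobs, unbalanced servers, and too few active jobs while many are deferred. Call round $t$ *regular* if $V(t)\le e^{L_t^2}$.

**Lemma 5.2.** For $t\ge C$, the following hold.

(a) If $t$ lies in a good epoch, then $\mathbb E[V(t+1)\mid\mathcal F_t]\le(1-c\zeta_t^{-2})V(t)+\zeta_t^C$.

(b) Round $t$ is regular with probability at least $1-Ce^{-cL_t^2}$.

(c) In a regular round, $\|Z\|\le C\zeta_tL_t^3$ and $\|Z_\perp\|\le C\zeta_tL_t^2$. If in addition some server idles, then $Q(t)\le C_2\zeta_tL_t^2$.

A crude bound lets us discard the distant past.

**Lemma 5.3.** Let $\zeta=\zeta_T$ and $T\ge\zeta^{16}$. For $t\in[T/2,T]$, we have $\mathbb E[Q(t)^2]\le\zeta^C$ and $\mathbb P(Q(t)>\zeta^7)\le Ce^{-c\log^2\zeta}$.

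**Theorem 5.4.** Under Assumptions 3.1–3.4, for every $T\ge1$, Algorithm 1 satisfies $\mathbb E[Q(T)]\le\bar Q(T)+\widetilde O(H^{1/3})$. Consequently,
$$R_T=\widetilde O\big(\min\{T^{1/3},\epsilon^{-2/3}\}\big).$$

*Proof sketch.* Fix $s$. Go back to the last round in which the system was small or held no deferred job with label at most $s$. Since then no server has idled, and no job with a larger label has been activated. The relevant backlog has therefore followed the pooled walk $X_s$, up to the losses in Lemma 4.2. We integrate over $s$ and apply Lemma 4.3. The full proof is in Appendix D.1. ∎

Let $w_{\max}=\max_{\mathcal X}w$, and let $\sigma^2$ be the variance of the total realized work arriving in one round.

**Corollary 5.5.** For $H\ge C$, we have $Q^*(T)\asymp\sqrt H$ and $\mathbb E[Q(T)]\le(1+\widetilde O(H^{-1/6}))\,Q^*(T)$. As $\epsilon\downarrow0$, the upper and lower limits in $T$ of both $\mathbb E[Q(T)]$ and $Q^*(T)$ equal
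$$(1+o(1))\,\frac{\sigma^2}{2w_{\max}\epsilon}.$$

## 6 A Matching Lower Bound

**Hard Instance.** Take $K=2$, features $x=(\alpha,\beta)\in[-\frac12,\frac12]\times[-\frac14,\frac14]$, and parameters $\theta_1^*=(2,1)$, $\theta_2^*=(1,0)$. Server 1 is faster exactly when $\alpha+\beta>0$. Let $p=\min\{p_1,p_2\}$. Choose the density to be constant on each side of the line $\alpha+\beta=0$, with
$$\mathbb E[p\,\mathbf 1\{\alpha+\beta>0\}]=\mathbb E[p\,\mathbf 1\{\alpha+\beta<0\}].$$
Assumptions 3.1–3.3 hold, $y^*=(\frac12,\frac12)$, and $w=p/2$. Every $\epsilon\in[0,\epsilon_0]$ is obtained from some $\lambda<2$. The maximum $\bar p=1+e^{1/2}$ of $p$ is attained on the edge $\alpha=-\frac12$, which is far from the jobs that suit server 1.

**Regret Analysis.** Let $\Lambda_t$ be the total number of attempts that the arrivals of round $t$ need on their faster servers. Define $M(1)=0$ and $M(t+1)=(M(t)-2)^++\Lambda_t$. The *excess* of a policy is
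$$\mathcal E(t)=\mathbb E[Q(t)]-\mathbb E[M(t)]/\bar p.$$
A policy must either keep a reserve of small jobs for server 1 or lose capacity. Both choices create excess.

**Lemma 6.1.** Let $H\ge C$, $\ell=\lceil H^{2/3}\rceil$ and $J=\lfloor H/(4\ell)\rfloor$. Every policy has $\mathcal E(t)\ge0$ for all $t$, and
$$\mathcal E(T)+\frac1J\sum_{j=1}^J\mathcal E(T-j\ell)\ge cH^{1/3}.$$

A policy designed for a single time $T$ can keep a large reserve and use it up just before $T$.

**Lemma 6.2.** For $H\ge C$, we have $Q^*(T)\le\mathbb E[M(T)]/\bar p+\widetilde O(H^{1/4})$.

**Theorem 6.3.** On the hard instance, for $H\ge C$, every policy satisfies
$$\max_{T-H/4\le t\le T}R_t\ge c\min\{T^{1/3},\epsilon^{-2/3}\}.$$
This includes policies that know the whole model.

The same exponent appears under the classical average-cost criterion.

**Corollary 6.4.** On the hard instance, as $\epsilon\downarrow0$,
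$$\inf_\pi\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E[Q^\pi(t)]=\frac{\sigma^2}{2w_{\max}\epsilon}+\widetilde\Theta(\epsilon^{-2/3}),$$
and Algorithm 1 attains this expansion.

The lemmas are proved in Appendix C, and the theorem and corollary in Appendix D.3.

## 7 Conclusion

With parallel servers and continuously varying jobs, the optimal anytime queue length regret in heavy traffic is $\min\{T^{1/3},\epsilon^{-2/3}\}$ up to logarithmic factors. The exponent comes from the cost of sharing load, and a learner attains it without prior knowledge of the model. Open questions include (i) the optimal rate for a learner that knows the horizon, (ii) the sharp dependence on $d$ and $K$, and (iii) context distributions for which pooling fails.

## A Proofs for Section 4

**Conventions for all appendices.** The *drift* of a process is its conditional expected increment. Since $d\log b/d\log t\in[-\frac12,0]$, we have, for $t\le t'$,
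$$1\le\frac{\zeta_{t'}}{\zeta_t}\le\Big(\frac{t'}t\Big)^{1/3},\qquad\zeta_t\le3\min\{t,\epsilon^{-2}\}^{1/3},\qquad\epsilon+b(t)\asymp\zeta_t^{-3/2}.\tag{1}$$
Unless stated otherwise, $\zeta=\zeta_T$ and $L=\log\zeta$. We may assume that $\zeta$ exceeds any given constant. Indeed, for small $\epsilon_0$ this fails only when $T$ is bounded, and then the claims are trivial.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-cL^2}$. This property survives intersections of $e^{CL}$ events. By Cauchy–Schwarz, the failure event contributes $O(1)$ to the mean of any variable whose second moment is at most $e^{CL}$.

Let $r_0=\min\{T-1,\lceil\zeta^3L^5\rceil\}$. If $r_0<T-1$, then $b(T)=o(\zeta^{-3/2})$, so $\epsilon\asymp\zeta^{-3/2}$ and $\epsilon^2r_0\ge cL^5$. In either case, $H\le C\zeta^3L^5$. Lemma E.1 with $a=c\epsilon$ and with $a=c/\sqrt H$ gives
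$$X_\infty(r)\le-\epsilon r/4\ \text{ for all } r_0<r<T\ \text{ w.o.p.},\qquad\mathbb E\big[(\max_rX_\infty(r))^2\big]\le CH.\tag{2}$$

### A.1 Proof of Lemma 4.1

(a) We have $1\le p_k\le p_+:=1+e^S$. Hence $\lambda/K\le F(y^*)\le\lambda p_+\min_ky_k^*$, which gives $y_k^*\ge1/(Kp_+)$.

For $k\ne l$, the pair $(x^\top\theta_k^*,x^\top\theta_l^*)$ has a bounded density with bounded support, by Assumptions 3.2 and 3.3. The map $u\mapsto y_k^*(1+e^{-u})$ has derivative bounded away from zero on $[-S,S]$. Therefore $\mathbb P(|y_k^*p_k-y_l^*p_l|\le a)\le Ca$, and we sum over pairs.

Ties thus have probability zero. So $F$ is differentiable at $y^*$, with partial derivatives $\lambda\mathbb E[p_k\mathbf 1\{k^*=k\}]$. These are equal because $y^*$ is an interior maximizer. Their $y^*$-weighted sum is $\rho$.

(b) By (a),
$$\rho\|y\|_1-F(y)=\lambda\mathbb E\big[y_{k^*}p_{k^*}-\min_ky_kp_k\big],\tag{3}$$
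and the integrand is nonnegative. Put $a_k=y_k/y_k^*$, and scale $y$ so that $\max_ka_k=1$. Then $\|y\|\asymp1$ and $\nu:=1-\min_ka_k\ge\|y_\perp\|$. We may assume $\nu>0$. Sorting the $a_k$ gives a nonempty proper set $I\subset[K]$ with $a_k-a_l\ge\nu/K$ for all $k\in I$ and $l\notin I$. Let
$$f=\min_{l\notin I}y_l^*p_l-\min_{k\in I}y_k^*p_k .$$
If $f(x)>0$, then $k^*\in I$, and some $l\notin I$ satisfies
$$y_lp_l=a_l(w+f)\le y_{k^*}p_{k^*}-\nu w/K+f.$$
So the integrand in (3) is at least $c\nu$ on $\{0<f\le c\nu\}$, for a small $c$.

It remains to show that $\mathbb P(0<f\le a)\ge ca$ for small $a$. By (a), there are interior points $x_-,x_+$ of $\mathcal X$ with $f(x_-)<0<f(x_+)$. Every small translate of the segment $[x_-,x_+]$ lies in $\mathcal X$, and along it $f$ rises from below $0$ to above $f(x_+)/2$. Since $f$ is Lipschitz, each translate meets $\{0<f\le a\}$ in length at least $ca$. Fubini's theorem and the lower bound on the density prove the claim. There are finitely many sets $I$, so (3) is at least $c\nu^2$. ∎

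### A.2 Proof of Lemma 4.2

Since $\langle q,y^*\rangle\ge c\|q\|$, we can scale $q$ so that $q=y^*+q_\perp$ and $\|q\|\asymp1$. Then $|q_k\tilde p_k-y_k^*p_k|\le C(\phi+\delta)$ for all $k$. Hence
$$0\le y_\kappa^*p_\kappa-w\le C(\phi+\delta),$$
and $\kappa=k^*$ whenever $\operatorname{gap}>C(\phi+\delta)$. Lemma 4.1(a) now gives the first two claims. The inequality $\langle q_\perp,g\rangle\le\langle q,g\rangle$ follows from $\langle y^*,g\rangle\ge0$. Finally,
$$\langle q,g\rangle=\lambda\mathbb E\big[q_\kappa p_\kappa-\min_kq_kp_k\big]+F(q)-\rho\|q\|_1 .$$
The integrand is at most $C\delta$, and it vanishes when $\operatorname{gap}>C(\phi+\delta)$. By Lemma 4.1, the right side is at most $C\delta(\phi+\delta)-c\phi^2$. The arithmetic–geometric mean inequality finishes the proof. ∎

### A.3 Proof of Lemma 4.3

Fix a policy, a threshold $s$ and $r\le r_0$. Let $\mathcal J$ be the set of jobs counted in $X_s(r)$. For a job $i$ that is present, let $u_i$ be $y^*_{k^*(x_i)}$ times the number of further attempts it would need on its home server. Put $u_i=0$ after it leaves. On arrival, $u_i=v_i$. By memorylessness, $u_i$ has conditional mean $w(x_i)$ as long as the job is present.

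An attempt on the home server $k$ lowers $u_i$ by $y_k^*$. An attempt on another server $l$ lowers it by $y_l^*+\xi$, where $\xi=Du_i-y_l^*$ and $D$ indicates departure. The prices sum to one, so at time $T$,
$$\sum_{i\in\mathcal J}u_i\ge X_s(r)-\sum\xi ,$$
where the last sum is over attempts away from home on jobs in $\mathcal J$.

Order the attempts by round and server, and reveal $u_i$ only when job $i$ departs. The conditional mean of $\xi$ is $w(x_i)/p_l(x_i)-y_l^*\le-c\operatorname{gap}(x_i)$. Lemma E.1 with $a=1/\zeta$ gives, w.o.p.,
$$\sum\xi\le\zeta L^2+\sum\big(C/\zeta-c\operatorname{gap}(x_i)\big).$$
Only jobs with gap at most $C/\zeta$ give positive terms. By Lemma 4.1(a), w.o.p. there are at most $C(r_0/\zeta+L^2)$ such jobs, and each receives at most $\sum_kG_{ik}\le KL^2$ attempts. Hence $\sum\xi\le\widetilde O(\zeta)$ w.o.p.

Take a union bound over $r\le r_0$, use (2) for larger $r$, and take expectations. This gives
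$$\mathbb E\sum_{i\text{ present at }T}w(x_i)\mathbf 1\{w(x_i)\le s\}\ge\Pi_s-\widetilde O(\zeta).$$
Integrate against $s^{-2}ds$ over $s\ge\min_{\mathcal X}w\ge c$. The left side becomes $\mathbb E[Q^\pi(T)]$, and $\Pi_s=0$ for smaller $s$. ∎

## B Proofs for the Lemmas in Section 5

### B.1 Proof of Lemma 5.1

In this proof $L=\log n$ and $\delta=n^{-1/2}\log n$, and $n$ is large.

**Every server attracts jobs.** Condition on $\hat\theta$ and $|\mathcal S|$. Then $\mathcal S$ is an i.i.d. sample from $\mathcal D$, and $|\mathcal S|\asymp n$ w.o.p. Consider the sets
$$\mathcal C_k(y)=\{x:y_k\hat p_k\le y_l\hat p_l\ \forall l\},\qquad\{x:y_l\hat p_l>h\ \forall l\},$$
for $y\in(0,\infty)^K$ and real $h$. They are preimages of orthants under fixed maps to $\mathbb R^K$. By Lemma E.3, w.o.p. their empirical and true probabilities differ by at most $\delta$.

As in Lemma 4.1(a), $\hat y_k\ge1/(Kp_+)$. Optimality and homogeneity give $\hat F(\hat y-ae_k)\le(1-a)\hat F(\hat y)$. Letting $a\downarrow0$, we get
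$$\frac2n\sum_{x\in\mathcal S\cap\mathcal C_k(\hat y)}\hat p_k(x)\ge\hat F(\hat y)\ge\frac{2|\mathcal S|}{nK}.$$
Thus $\mathcal D(\mathcal C_k(\hat y))\ge c$ w.o.p., whatever the value of $\hat\theta$.

If server $k$ idles, then $\hat Z_k=0$. An arrival in $\mathcal C_k(\hat y)$ then has $k$ among its minimizers in step 7, and it becomes active there with probability at least $1/K$. So in any two consecutive rounds of the epoch, server $k$ completes a job with conditional probability at least $c$. By Lemma E.1, it completes at least $cn$ jobs in the epoch w.o.p.

**Parameters.** Apply this conclusion to the epoch $[n/4,n/2)$. W.o.p., each server has served at least $c'n$ distinct jobs before round $n/2$.

For a unit vector $v$, the slab $\{|v^\top x|\le a\}$ has probability at most $Ca$. Take $a$ to be a small constant. By Lemma E.3, w.o.p. no such slab contains more than $c'n/2$ of the first $Kn$ features. So the design matrix of each server is at least $(c'a^2n/2)\mathbf I$, and its negative log-likelihood is $cn$-strongly convex on $\|\theta\|\le S$.

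The gradient at $\theta_k^*$ is a sum of bounded martingale differences, so its norm is at most $C\sqrt n\log n$ w.o.p. Hence $\|\hat\theta_k-\theta_k^*\|\le C\delta$.

**Prices.** Fix such a $\hat\theta$, and let $y\in\Delta$ satisfy $\|y-y^*\|=\varrho$. Then $\|y_\perp\|\ge c\varrho$. The functions
$$\min_ky_k\hat p_k-\min_ky_k^*\hat p_k\qquad\text{and}\qquad\min_ky_kp_k-w$$
differ by at most $C\delta$ everywhere. They differ by at most $C\varrho\delta$ where $\operatorname{gap}>C(\varrho+\delta)$, since all four minima are then attained at $k^*$. By Lemma 4.1,
$$\mathbb E[\hat F(y)-\hat F(y^*)\mid\hat\theta]\le-c\varrho^2+C\delta(\varrho+\delta).$$
The difference $\hat F(y)-\hat F(y^*)$ is an average of $n/2$ independent terms bounded by $C\varrho$. By Hoeffding's inequality and a $1/n$-net, w.o.p. it is within $C\varrho\delta+C/n$ of its mean for all such $y$.

If $\varrho$ is a large multiple of $\delta$, the difference is therefore negative on this whole sphere. Concavity gives $\|\hat y-y^*\|\le\varrho$. Lipschitz continuity and Hoeffding's inequality at $y^*$ then give $|\hat\epsilon-\epsilon|\le C\delta$.

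**Threshold.** Each $\hat\theta_k$ is now nonzero, so the values of $\hat p_k$ on $\mathcal S$ are almost surely distinct. Hence at most $K$ sample points have $\hat w=\hat h$. The empirical probability of $\{\hat w>\hat h\}$ is $1/z+O(1/n)$, and its true probability is within $\delta$ of this. ∎

### B.2 Proof of Lemma 5.2

In this proof $\zeta=\zeta_t$ and $L=L_t$. In a good epoch,
$$z\asymp\zeta,\qquad\mathcal D(\hat w>\hat h)\asymp1/\zeta .$$
Put $q=z^2y^*+Z$, so that $q_\perp=Z_\perp$ and $\|q\|\asymp\zeta^2+\|Z\|$. The prices in step 7 equal $q_k(1+O(\zeta^{-3/2}))$. We absorb this factor into $\tilde p_k$, so Lemma 4.2 applies with $\delta=C\zeta^{-3/2}$.

A busy server lowers $Z_k$ by one in expectation. The increments of $Z$ are bounded, and its drift is
$$g-\epsilon\mathbf 1+\iota-f^-+f^+ .\tag{4}$$
Here $\iota_k=\mathbf 1\{Z_k=0\}$. The nonnegative vectors $f^-$ and $f^+$ come from deferrals and activations, and they satisfy $\|f^-\|\le C/\zeta$ and $\|f^+\|\le CL/\zeta$.

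The number of active jobs, $\|Z\|$ and $\langle y^*,Z\rangle$ are comparable. Since all $y_k^*\ge c$, we also have
$$\min_kZ_k+\|Z_\perp\|\ge c\|Z\|.\tag{5}$$
We will use the inequality $\|u+v\|-\|u\|\le(\langle u,v\rangle+\|v\|^2/2)/\|u\|$.

**Part (a).** We show that each potential has negative drift when it is large.

*(C1) Suppose $\Phi_1\ge0$.* For large $C_1$, step 6 does nothing, so $f^+=0$. Also $\langle Z,\iota\rangle=0$ and $\langle Z,f^-\rangle\ge c\min_kZ_k/\zeta$. By Lemma 4.2,
$$\langle Z,g\rangle\le\langle q,g\rangle\le C\delta^2\|q\|-c\|Z_\perp\|^2/\|q\| .$$
By (5), either $\min_kZ_k$ or $\|Z_\perp\|$ is at least $c\|Z\|$. Since $\|Z\|\ge\zeta L^3$, in both cases the negative terms have total size at least $c\|Z\|/\zeta$. The error $C\delta^2\|q\|+C$ is $o(\|Z\|/\zeta)$. So $\|Z\|$ has drift at most $-c/\zeta$.

*(C2) Suppose $\Phi_2\ge\max\{C'L,\Phi_1/2\}$, for a large constant $C'$.* Then $\|q\|\le C(\zeta^2+\|Z_\perp\|)$, so $\phi\ge cC'L/\zeta$. If $Z_k=0$, the $k$-th coordinate of $Z_\perp$ is nonpositive, so $\langle Z_\perp,\iota\rangle\le0$. By (4) and Lemma 4.2, the drift of $\|Z_\perp\|$ is at most
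$$-c\phi+C\delta^2/\phi+CL/\zeta\le-1/\zeta .$$

*(C3) Suppose $\Phi_3\ge1$.* Then $B>0$, and for small $c_1$ the condition of step 6 holds. A job is activated with probability at least $cL/\zeta$. Since $\langle y^*,g\rangle\ge0$, both $B$ and $-\langle y^*,Z\rangle$ have drift at most $(C-cL)/\zeta\le-1/\zeta$. We apply this to whichever term attains the minimum in $\Phi_3$.

Next we account for the change from $\zeta_t$ to $\zeta_{t+1}$. It can only lower $\Phi_1$ and $\Phi_2$. In case (C3), by (1), it raises $\Phi_3$ by at most $CL^3/t=o(\zeta^{-2})$. Since $\|Z\|+B\le Ct$ always holds, each $\Phi_j$ changes by at most $C/\zeta$ in any round.

For small $\gamma$, it follows that in case (C$j$) the term $e^{\gamma\Phi_j}$ contracts in expectation by a factor $1-c\zeta^{-2}$. Outside these cases each term is at most $\zeta^C$, with one exception: $C'L\le\Phi_2<\Phi_1/2$. There, taking $C'\ge3/\gamma$ gives $e^{\gamma\Phi_2}\le\zeta^{-3}e^{\gamma\Phi_1}$, and the contraction of the first term absorbs the second.

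**Part (b).** Let $t_0=\lceil t^{1/4}\rceil$. Let $\mathcal G_{t'}\in\mathcal F_{t'}$ be the event that all epochs meeting $[t_0,t']$ are good. By Lemma 5.1, $\mathbb P(\mathcal G_t^c)\le Ce^{-c\log^2t}$. These events decrease in $t'$, and $V(t_0)\le e^{Ct_0}$. Iterating (a) gives
$$\mathbb E[V(t)\mathbf 1_{\mathcal G_t}]\le e^{Ct_0-c(t-t_0)/\zeta^2}+\zeta^C.$$
The first term is bounded because $\zeta\le3t^{1/3}$. Markov's inequality proves (b).

**Part (c).** In a regular round, each $\Phi_j\le L^2/\gamma$. This gives the two norm bounds. If a server idles, then (5) gives $\|Z\|\le C\zeta L^2$. The second term in $\Phi_3$ then exceeds $L^2/\gamma$, so $B\le\zeta L^2/\gamma$. ∎

By part (c) and Lemma 4.2, every regular round of a good epoch satisfies
$$\mathbb P(\kappa\ne k^*\mid\mathcal F_t)\le CL_t^2/\zeta_t,\qquad\langle y^*,g\rangle\le CL_t^4/\zeta_t^2 .\tag{6}$$

### B.3 Proof of Lemma 5.3

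Let $t_0=\lceil T^{1/4}\rceil\ge\zeta^4$. For $t\in[t_0,T]$ we have $b(t)=o(\zeta^{-3/2})$. Hence $\epsilon\asymp\zeta^{-3/2}$ and $\zeta_t\asymp\zeta$. Define $\mathcal G_t$ as above, and consider rounds in good epochs.

Let $k_i$ be the queue of job $i$, and let $\Psi=\sum_iy^*_{k_i}p_{k_i}(x_i)$, summed over all jobs present. Then $\Psi\asymp Q$, its increments are bounded, and its drift is $-\epsilon+\langle y^*,g\rangle+\langle y^*,\iota\rangle$. By (6) and Lemma 5.2(c),
$$\text{the drift of }\Psi\text{ is at most }-3\epsilon/4\text{ in regular rounds with }Q>C_2\zeta L^2.\tag{7}$$

To handle irregular rounds, put $\Gamma=\log(1+e^{-L^2/2}V)$. Its increments are at most $C/\zeta$ in absolute value. In an irregular round, $V\ge e^{L^2/2}$. By concavity and Lemma 5.2(a), the drift of $\Gamma$ is at most
$$\frac{\zeta^C-c\zeta^{-2}V}{V+e^{L^2/2}}\le\zeta^Ce^{-L^2/2}-\frac c2\zeta^{-2}\mathbf 1\{\text{irregular}\}.$$

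Let $P=\Psi+\zeta^3\Gamma$. Its increments are at most $C\zeta^2$ in absolute value. If $P\ge\zeta^4$, then either the round is irregular or (7) applies. In both cases $P$ has drift at most $-\epsilon/2$. With $a=\zeta^{-6}$, we obtain
$$\mathbb E[e^{aP(t+1)}\mid\mathcal F_t]\le(1-\zeta^{-8})e^{aP(t)}+C.$$
We have $aP(t_0)\le t_0$, while $\zeta^{-8}(t-t_0)\ge\sqrt T/4$ for $t\ge T/2$. So $\mathbb E[e^{aP(t)}\mathbf 1_{\mathcal G_t}]\le C\zeta^8$.

Both claims follow, because $Q\le CP$, $Q\le KT$ and $\mathbb P(\mathcal G_t^c)\le Ce^{-c\log^2T}$. ∎

## C Proofs for the Lemmas in Section 6

In this appendix $L=\log H$, and we construct service outcomes as follows. Each job has its own sequence of independent uniform variables, and each attempt uses the next one. An attempt on server $k$ succeeds if this variable is at most $1/p_k(x)$.

Call the variable a *hit* if it is at most $1/p(x)$. A hit on which the job does not depart is a *miss*. The *count* of a job is the number of attempts up to and including its next hit. Given the history and the variables used so far, the count is geometric with mean $p(x)$. The $\Lambda_t$ are the total counts of the new arrivals. They are i.i.d., with mean $2-2\epsilon$, variance at least $c$ and bounded third moment.

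### C.1 Proof of Lemma 6.1

Let $W(t)$ be the total count of the jobs present. Say that a round has a *loss* if a server idles or a miss occurs. Each attempt lowers $W$ by one, and a miss then adds a fresh count of at least one. By induction, $W\ge M$. Moreover, in a round with $M(t)\ge2$, the difference $W-M$ does not decrease, and it increases by at least one if there is a loss.

Let $N(t)$ be the number of jobs present with $\alpha\ge-\frac38$. These jobs have $p\le\bar p-c$, so $\mathbb EW\le\bar p\,\mathbb EQ-c\,\mathbb EN$. Hence
$$\bar p\,\mathcal E(t)\ge\mathbb E[W(t)-M(t)]+c\,\mathbb E[N(t)]\ge0.\tag{8}$$

Split $[T-J\ell,T)$ into $J$ blocks of length $\ell$. Call a block *lean* if $N\le\sqrt\ell$ at its start.

**A lean block has a loss with conditional probability at least $c_2>0$.** Call a job *suitable* if $\alpha+\beta\ge-\ell^{-1/2}$. Suitable jobs have $\alpha\ge-\frac38$. Let $\Xi$ be the total count of the suitable jobs that are present at the start of the block or arrive during it.

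The jobs already present contribute at most $2\bar p\sqrt\ell$ with probability at least $\frac12$. The arrivals contribute an independent sum, with mean at most $\ell+C\sqrt\ell$ and variance at least $c\ell$. By the Berry–Esseen theorem, $\Xi\le\ell-\sqrt\ell$ with probability at least $c$.

On this event, a block without a loss requires at least $\sqrt\ell$ attempts by server 1 on unsuitable jobs. Each such attempt is a miss with probability $\mu(\alpha)-\mu(2\alpha+\beta)\ge c\ell^{-1/2}$. This remains true given $\Xi$, which does not depend on the uniform variables of unsuitable jobs. So the conditional probability of no loss is at most $(1-c\ell^{-1/2})^{\sqrt\ell}\le e^{-c}$. This proves the claim.

**With probability at least $c_3>0$, $M\ge2$ throughout all blocks.** We have $\epsilon H\le\sqrt H$. Fix a large constant $C'$. By the Berry–Esseen theorem, the walk $\sum(\Lambda_t-2)$ gains at least $C'\sqrt H$ during the $\lfloor H/4\rfloor$ rounds before the first block with probability at least $c$. By Kolmogorov's inequality, with probability at least $\frac12$ it then stays within $C'\sqrt H/2$ of its new level until $T$. Finally, $M(t)$ dominates every increment of the walk that ends at $t$.

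**Conclusion.** Put $\eta=c_3/8$. If the average of $\mathbb EN$ over the block starts exceeds $\eta\sqrt\ell$, then (8) proves the lemma.

Otherwise, by Markov's inequality, at least half of the blocks are lean with probability at least $1-2\eta$. By Azuma's inequality, with probability $1-e^{-cJ}$ the number of blocks with a loss is at least $c_2$ times the number of lean blocks, minus $c_2J/4$. So $W(T)-M(T)\ge c_2J/4$ with probability at least $c_3/2$. Since $J\asymp H^{1/3}$, (8) again proves the lemma. ∎

### C.2 Proof of Lemma 6.2

**The policy.** Put $u=H^{-1/4}$, so that $\epsilon\le u^2$. Let
$$m=L^3/u,\qquad T_0=\max\{1,T-\lceil HL^6\rceil\},\qquad T_2=T-\lceil H^{3/4}L^3\rceil.$$
Jobs are assigned to queues on arrival, and each server serves its active jobs in order. Define $Z$ as in Section 5, and put $D=|Z_1-Z_2|$ and $\Sigma=Z_1+Z_2$. Let $\eta$ be a small constant.

- Before $T_0$, each job goes to its faster server.
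- From $T_0$ on, a job goes to server 1 if and only if $\alpha+\beta>u_t\operatorname{sign}(Z_1-Z_2)$. The gain is $u_t=u$ if $2D>\Sigma$ or $t\ge T_2$, and $u_t=u^{3/2}$ otherwise.
- From $T_2$ on, if $\Sigma>m$, arrivals with $\alpha\le-\frac12+\eta u$ are deferred. If $\Sigma\le m$, one deferred job, if there is any, is activated with probability $\eta u$.

If $T_0>1$, then $\epsilon=u^2$, and each queue has load $1-\epsilon$ before $T_0$. By Lemma E.1, $Q(T_0)$ has an exponential tail at scale $\sqrt H$. In all cases the same is true of $M(t)$ for $t\le T$. In particular, these variables are at most $C\sqrt HL^2$ w.o.p., and $\mathbb E[Q(T)^2]\le H^C$. Put $T_1=T_0+\lceil H\rceil$ if $T_0>1$, and $T_1=1$ otherwise.

**Servers idle only when the system is small.** From $T_0$ on, the total load assigned per round lies in $[2\rho,2\rho+Cu_t^2]$. For small $\eta$, the drift of $D$ is at most $-cu_t$ when $D\ge C$. The drift of $2D-\Sigma$ is at most $-cu$ when $2D-\Sigma\ge C$. Apply (11) from the last round in which the process was below $C$, or from $T_0$. W.o.p., $D\le C\sqrt HL^2$ on $[T_0,T]$, and
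$$D\le CL^2u^{-3/2},\qquad 2D-\Sigma\le CL^2/u\qquad\text{on }[T_1,T].\tag{9}$$
So in an idle round of $[T_1,T]$, we have $\Sigma=D\le CL^2/u<m/2$.

Suppose a deferred job is present and $\Sigma\le m$. Then deferred jobs have been present ever since the last round with $\Sigma>m$. During that time $\Sigma$ has had drift at least $c\eta u-2\epsilon\ge cu$. By (11), w.o.p. $\Sigma\ge m/2$ whenever a deferred job is present. Thus every idle round of $[T_1,T]$ has $Q\le CL^2/u$.

**Little capacity is lost between idle rounds.** Let $W'(t)$ be the total number of attempts that the jobs present still need on their assigned servers. In a round without idling, $W'$ changes by $\Lambda_t-2+e_t$. Here $e_t\ge0$ is the number of extra attempts that the new arrivals will need because of misses.

An arrival goes to its slower server with probability at most $Cu_t$, and it then has a miss with probability at most $Cu_t$. By Lemma E.1, w.o.p.
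$$\sum e_t\le C\Big(L^2+\sum u_t^2\Big)$$
on every subinterval of $[T_0,T]$.

By (9), a round of $[T_1,T_2)$ with gain $u$ has $\Sigma\le h:=\lceil CL^2u^{-3/2}\rceil$. Start from any round before $T_2$ with $\Sigma\le h$, extending the last phase of the policy beyond $T$ if needed. Then:

- $W'\le2h$ with conditional probability at least $\frac12$.
- Independently, $\sum(\Lambda_t-2)\le-4h$ over the next $h^2$ rounds with probability at least $c$.
- Over the same rounds, $\sum e_t\le h$ except with probability $Chu^2=o(1)$.

Since $W'\ge0$, a server idles within $h^2$ rounds with conditional probability at least $c$. W.o.p., no $L^2$ successive disjoint trials of this kind all fail.

Hence, w.o.p., every idle-free subinterval of $[T_1,T]$ contains at most $(L^2+1)h^2+(T-T_2+1)=\widetilde O(H^{3/4})$ rounds with gain $u$. On such an interval,
$$\sum e_t\le\widetilde O\big(H^{3/4}u^2+Hu^3\big)=\widetilde O(H^{1/4}).$$

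**Workload comparison.** W.o.p., every job present during $[T_0,T]$ needs at most $L^2$ further attempts. Let $t\in\{T_2,T\}$. We claim that $[T_1,t)$ contains an idle round. If $T_0=1$, round $1$ is idle.

Suppose $T_0>1$ and the claim fails. Let $\tau$ be the last idle round of $[T_0,T_1)$, or $T_0$ if there is none. Then $W'(\tau+1)\le C\sqrt HL^4$. Between $\tau$ and $t$, the $e$-terms sum to at most $C\sqrt H$. By (11), the terms $\Lambda-2$ sum to at most $-c\sqrt HL^6$. This gives $W'(t)<0$, a contradiction.

Summing the increments of $W'$ from the last idle round now gives, w.o.p.,
$$W'(t)\le M(t)+\widetilde O(H^{1/4}),\qquad t\in\{T_2,T\}.\tag{10}$$

**The last phase.** By (10), $\Sigma(T_2)\le C\sqrt HL^2$. After $T_2$, while $\Sigma>m$, no server idles and $\Sigma$ has drift at most $-c\eta u+Cu^2$. Since $u(T-T_2)\ge\sqrt HL^3$, (11) gives $\Sigma(T)\le2m$ w.o.p.

Each deferred job has mean service time at least $\bar p-Cu$. Therefore
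$$\mathbb E[Q(T)]\le2m+C+\frac{\mathbb E[W'(T)]}{\bar p-Cu}\le\frac{\mathbb E[M(T)]}{\bar p}+\widetilde O(H^{1/4}),$$
where we used (10) and $u\,\mathbb E[M(T)]\le CH^{1/4}$. ∎

## D Regret Analyses

### D.1 Proof of Theorem 5.4

**A window of regular rounds.** Let $t_1=\lceil\zeta\rceil$ if $T<\zeta^{16}$, and $t_1=T-\lceil\zeta^{10}\rceil$ otherwise. The window $[t_1,T]$ has at most $\zeta^{16}$ rounds, and $\zeta_t\ge c\zeta^{1/4}$ on it. In both cases $\mathbb E[Q(T)^2]\le\zeta^C$. By Lemmas 5.1–5.3, the following hold w.o.p.

- All rounds of the window are regular and lie in good epochs.
- In these epochs, $|\hat w/w-1|\le\eta:=CL\zeta^{-1/2}$ on $\mathcal X$.
- We have $Q(t_1)\le\zeta^7$, and every job present in the window needs at most $L^2$ further attempts.

W.o.p., some round of the window also has $Q\le C_2\zeta L^2$. In the first case, $t_1$ is such a round. In the second case, if there were none, then (7) and (11) would give
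$$\Psi(T)\le C\zeta^7-c\epsilon\zeta^{10}+CL^2/\epsilon<0.$$
So at time $T$, only $\widetilde O(\zeta)$ jobs are active or arrived before $t_1$.

**Backlog below a threshold.** Fix $s$. Let $U_s(t)$ be the sum, over jobs that are active or have label at most $s$, of $y^*_{k_i}$ times the number of attempts still needed on server $k_i$. Let $\tau$ be the last round of the window in which $Q\le C_2\zeta L^2$ or no deferred job has label at most $s$.

By Lemma 5.2(c), $U_s$ is $\widetilde O(\zeta)$ at time $\tau$, and also at $\tau+1$ if $\tau<T$. After $\tau$ no server idles, so service lowers $U_s$ by exactly one per round. Every job activated by step 6 after $\tau$ has label at most $s$, so it is already counted. Put $\chi_i=\mathbf 1\{\hat w(x_i)\le\max(s,\hat h)\}$, using the estimates in force when job $i$ arrives. With $r=(T-1-\tau)^+$, we get
$$U_s(T)\le\widetilde O(\zeta)+\sum_{i\text{ arriving in }[T-r,\,T-1]}y^*_{k_i}G_{ik_i}\chi_i-r .$$
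We bound the right side for all $r\le T-t_1$ at once, by a union bound. When applying Lemma E.1, we set to zero the terms from irregular rounds and bad epochs. By (1), $\sum_{t=T-r}^{T-1}\zeta_t^{-2}\le Cr\zeta^{-2}$.

First we replace $y^*_{k_i}G_{ik_i}$ by $v_i$. The difference vanishes unless job $i$ is sent away from home. By (6), the resulting term of round $t$ has $m_t=CL^4/\zeta_t^2$ and $\nu_t=CL^2/\zeta_t$ in Lemma E.1. With $a=1/\zeta$, the replacement costs at most $\zeta L^2+CL^4r/\zeta^2$ w.o.p.

Next, put $s'=s/(1-\eta)$ and $f=\lambda\mathbb E[w\mathbf 1\{w>s'\}]$. There are two kinds of rounds.

- If $s\ge\hat h$, then every arrival with $w>s'$ has $\chi_i=0$.
- If $s<\hat h$, then $\chi_i=0$ has probability $\asymp1/\zeta_t$. The expected work of such arrivals is at least $c_4/\zeta$ per round.

We distinguish two cases.

*(C1) $f\ge c_4/\zeta$.* In both kinds of rounds, $\sum v_i\chi_i-1$ has conditional mean at most $-c_4/\zeta$. By (11), its sum over the last $r$ rounds is at most $C\zeta L^2-c_4r/(2\zeta)$. This absorbs the term $CL^4r/\zeta^2$, so $U_s(T)\le\widetilde O(\zeta)$.

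*(C2) $f<c_4/\zeta$.* Consider the contribution of one round to $\sum v_i(\chi_i-\mathbf 1\{w(x_i)\le s'\})$. It is nonpositive if $s\ge\hat h$. If $s<\hat h$, it has $m_t=0$ and $\nu_t=C/\zeta_t$. By Lemma E.1 with $a=1/\zeta$, the total is at most $\zeta L^2+Cr/\zeta^2$ w.o.p. Hence
$$U_s(T)\le\widetilde O(\zeta)+X_{s'}(r)+CL^4r/\zeta^2 .$$
For $r\le r_0$, the last term is $\widetilde O(\zeta)$. For $r>r_0$, the last two terms have a negative sum, by (2).

In both cases, uniformly in $s$,
$$\mathbb E[U_s(T)]\le\Pi_{s/(1-\eta)}+\widetilde O(\zeta).$$

**Counting jobs.** All labels are at least $s_0=1/(Kp_+)$. Consider a deferred job whose label $\hat w_i$ is at most $(1+\eta)w(x_i)$. For every $s\ge\hat w_i$, it contributes at least $w(x_i)\ge\hat w_i/(1+\eta)$ to $\mathbb E[U_s(T)\mid\mathcal F_T]$. W.o.p., all but $\widetilde O(\zeta)$ of the jobs present at $T$ are of this kind. Integrating against $s^{-2}ds$ gives
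$$\mathbb E[Q(T)]\le\widetilde O(\zeta)+(1+\eta)\int_{s_0}^\infty\frac{\mathbb E[U_s(T)]}{s^2}\,ds\le\frac{1+\eta}{1-\eta}\,\bar Q(T)+\widetilde O(\zeta).$$
By (2), $\bar Q(T)\le C\sqrt H=\widetilde O(\zeta^{3/2})$, so $\eta\bar Q(T)=\widetilde O(\zeta)$. Since $\zeta\le3H^{1/3}$, the first claim follows. Lemma 4.3 gives the regret bound. ∎

### D.2 Proof of Corollary 5.5

By Lemma 4.3 and Theorem 5.4, both $Q^*(T)$ and $\mathbb E[Q(T)]$ are within $\widetilde O(H^{1/3})$ of $\bar Q(T)$. The Berry–Esseen theorem at $r=\lfloor H/2\rfloor$ gives $\Pi_\infty\ge c\sqrt H$. Since $\bar Q(T)\ge\Pi_\infty/w_{\max}$, the bound (2) shows that $\bar Q(T)\asymp\sqrt H$. This proves the first two claims.

The walk $X_s$ has drift $-\epsilon-\lambda\mathbb E[w\mathbf 1\{w>s\}]$. Lemma E.1 therefore gives $\Pi_s\le C/(\epsilon+\mathbb P(w>s))$. Hence
$$0\le\bar Q(T)-\frac{\Pi_\infty}{w_{\max}}\le C\int_0^{w_{\max}}\frac{ds}{\epsilon+\mathbb P(w>s)}.\tag{$*$}$$
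By dominated convergence, the right side is $o(1/\epsilon)$. By Lemma E.2, $\lim_T\Pi_\infty=\sigma^2/(2\epsilon)+O(1)$. Since $\sigma^2\ge c$, the last claim follows. ∎

### D.3 Proofs of Theorem 6.3 and Corollary 6.4

By Lemma 6.1, some $t\in[T-H/4,T]$ has $\mathcal E(t)\ge cH^{1/3}$. For this $t$, we have $\min\{t,\epsilon^{-2}\}\in[3H/4,H]$. Lemma 6.2 at horizon $t$ gives
$$R_t\ge cH^{1/3}-\widetilde O(H^{1/4}),$$
which proves the theorem.

For the corollary, average the inequality of Lemma 6.1 over $T\ge\epsilon^{-2}$. Each $\mathcal E(t)\ge0$ receives total weight at most two. So the long-run average excess of every policy is at least $c\epsilon^{-2/3}$. The process $(M-2)^+$ follows Lindley's recursion, and Lemma E.2 gives
$$\lim_t\mathbb E[M(t)]/\bar p=\sigma^2/(2w_{\max}\epsilon)+O(1).$$
This proves the lower bound.

On the hard instance, $\mathbb P(w>s)\ge c(w_{\max}-s)$. The right side of $(*)$ is therefore $O(\log(1/\epsilon))$, and Theorem 5.4 gives the upper bound. ∎

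## E Auxiliary Lemmas

**Lemma E.1 (Exponential supermartingale bound).** Let $(\xi_t)$ be adapted. Suppose that, conditionally on the past, $\mathbb E\xi_t\le m_t$ and $\mathbb E[\xi_t^2e^{a_0|\xi_t|}]\le\nu_t$, where $m_t$ and $\nu_t$ are predictable. Let $a\in(0,a_0]$ and $x>0$. With probability at least $1-e^{-x}$, for all $r$,
$$\sum_{t\le r}\xi_t\le\sum_{t\le r}(m_t+a\nu_t)+x/a .$$

*Proof.* Since $e^u\le1+u+u^2e^{|u|}$, the process $\exp\big(a\sum_{t\le r}(\xi_t-m_t-a\nu_t)\big)$ is a supermartingale. Apply the maximal inequality. ∎

In our applications, $|\xi_t|$ is bounded by a constant times a sum of boundedly many geometric variables with means at most $p_+$. So we may take $a_0=c$ and $\nu_t=C$. If $\xi_t$ vanishes outside an event of conditional probability $\pi$, and this geometric bound holds given that event, we may take $\nu_t=C\pi$.

We often use the following consequence. Suppose $m_t\le-\vartheta$ whenever some predictable condition holds, where $0<\vartheta\le1$. Take $a=c\vartheta$ and $x=L^2$, and use a union bound over starting rounds in a window of length $e^{CL}$. W.o.p., every subinterval $I$ on which the condition holds throughout satisfies
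$$\sum_{t\in I}\xi_t\le CL^2/\vartheta-\vartheta|I|/2 .\tag{11}$$

**Lemma E.2 (Kingman, 1962).** Consider a random walk whose steps are at least $-2$ and have mean $-\vartheta<0$, variance $\varsigma^2$ and finite third moment. Its supremum has mean in $[\varsigma^2/(2\vartheta)-1,\ \varsigma^2/(2\vartheta)]$.

This follows from Kingman's identity $2\vartheta\,\mathbb E[\sup]=\varsigma^2-\operatorname{Var}(I)$, where the stationary unused service $I$ lies in $[0,2]$ and has mean $\vartheta$.

**Lemma E.3 (Vapnik–Chervonenkis inequality; Devroye et al., 1996, Chapters 12–13).** Consider $n$ i.i.d. samples and a class of sets of VC dimension $v$. With probability at least $1-8(n+1)^ve^{-n\delta^2/32}$, the empirical and true probabilities of every set in the class differ by at most $\delta$.

## F Discussions

**Why the regret does not vanish.** With one active server, a single greedy rule is optimal for all horizons, and a learner can converge to it. On the hard instance, the optimal policies for different horizons disagree about when to use up the reserve of small jobs. Theorem 6.3 measures this disagreement. It does not rule out vanishing regret against one fixed reference policy. The upper bound in Theorem 5.4 holds against every reference policy.

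**Scope of the results.** The upper bound holds on every instance that satisfies Assumptions 3.1–3.4, with constants that depend on the instance. We make no claim about Algorithm 1 when $\epsilon>\epsilon_0$. The lower bound is proved on one fixed instance. It shows that the exponent cannot be improved for the class, although particular instances may allow smaller regret. We have not optimized the logarithmic factors.
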